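# When Can Noise Be Harnessed? Anonymous Stochastic Routing on Bounded-Diameter and Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the anonymous stochastic routing model of Erturk and Xu, an agent must reach a secret random vertex within expected time $w$. Each of her moves is replaced by a random one with probability $\varepsilon$, and an adversary guesses the goal from her trajectory. On certain networks the noise can be harnessed: the optimal prediction risk is about $1/(2w)$ at every noise level. We determine when this is possible, for all $n$-vertex networks with bounded diameter and comparable degrees and all budgets $1\ll w\ll n$. Either the risk is at most $(\rho+o(1))/(2w)$ for every $\varepsilon<1$, where $\rho$ is the ratio of average to minimum degree, or along a subsequence it is at least $c/((1-\varepsilon)w)$, with $c>0$ independent of $\varepsilon$. An explicit property of the simple random walk decides between the two cases. For large fixed budgets, it reduces to a condition on common neighbors. We also find the exact first-order trade-off on random $d$-regular graphs. For fixed $d\ge3$, $0<\varepsilon<d/(2d-2)$ and $\log n\ll w\le n^{o(1)}$, the optimal risk is $(1+o(1))/(2(1-\varepsilon)w)$.

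*Keywords:* anonymity, stochastic routing, controlled random walk, sparse networks, prediction.

## 1 Introduction

A packet or vehicle whose route is watched can hide its recipient only by visiting other plausible recipients, and those visits take time. Tsitsiklis and Xu (2018) quantified this trade-off for an agent with perfect control. Erturk and Xu (2019) added intrinsic uncertainty. In their model, an agent walks on a graph to a uniformly random goal, and each intended step is replaced by a random step with probability $\varepsilon$. An adversary sees the trajectory and names one vertex. The object of study is the least probability $\mathcal Q(w)$ of a correct guess that is compatible with expected delay $w$.

Every network satisfies $\mathcal Q(w)\ge 1/(2w)$, so we measure performance by the **overhead factor**
$$\Gamma(w)=2w\,\mathcal Q(w)\ge 1 .$$
Forcing the walk along a preplanned route costs a factor of at least about $1/(1-\varepsilon)$ on networks of large degree. Erturk and Xu showed that this loss is avoidable on complete graphs, dense Erdős–Rényi graphs, and products of cliques of degree $\gg\sqrt n$. There the random steps serve as decoys, and the factor tends to one.

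They asked whether the same is possible on sparser networks. They also left open whether there is a noise-dependent lower bound for non-complete graphs. We prove such bounds, together with upper bounds that locate the boundary of noise harnessing among networks of bounded diameter and comparable degrees.

### 1.1 Why does topology matter: near misses

When degrees are large, an agent standing next to her goal reaches it in the next step with probability at most about $1-\varepsilon$. She therefore typically visits the goal's neighborhood at least on the order of $1/(1-\varepsilon)$ times before she arrives. The adversary sees these near misses, and can discard every vertex that was not preceded by many of its neighbors.

A vertex reached by noise is a useful decoy only if it passes the same test. A trajectory of length $w$ in a graph of degree $d$ is adjacent to at most $wd$ vertices. So the question is whether a run of random steps stays within a set much smaller than $wd$. If it does, the agent can return to the start of the run again and again, until most of that set has had many near misses. If it does not, we show that a constant fraction of the goals can only be hidden among $O((1-\varepsilon)w)$ decoys.

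### 1.2 Summary of Main Results

**1. A dichotomy** (Theorem 1). Suppose the diameter and the ratio of maximum to minimum degree are bounded, and $1\ll w\ll n$. If every fixed number of random steps typically spreads over $o(wd)$ vertices, the overhead factor is bounded independently of the noise. It tends to one if the degrees are asymptotically equal. Otherwise it is at least $c/(1-\varepsilon)$ along a subsequence.

**2. A local criterion** (Theorem 2). On the same networks, let $n\to\infty$ first and then $w\to\infty$. The favorable case holds exactly when the endpoints of a typical two-step path share a constant fraction of their neighbors.

**3. The exact factor on tree-like networks** (Theorem 3). On random $d$-regular graphs with $d\ge3$ fixed, $0<\varepsilon<d/(2d-2)$ and $\log n\ll w\le n^{o(1)}$, the factor converges to $1/(1-\varepsilon)$. Following a preplanned path gives $1/(1-2\varepsilon+2\varepsilon/d)$, which diverges at the top of this noise range. Noise is thus partly, but never fully, harnessed.

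### 1.3 Motivating Examples

*Random overlays.* On $G(n,p)$ with polynomially large degrees, the threshold for harnessing at all noise levels is $w\approx1/p$ (Corollary 1). This is so even when the diameter is two.

*Products of cliques.* The network designed by Erturk and Xu is, up to self-loops, $K_k\,\square\,K_m$ with $n=km$. Two random steps use different factors with probability $2(k-1)(m-1)/(k+m-2)^2$, and their endpoints then have only two common neighbors. The criterion of Theorem 2 therefore holds exactly when the degree is $\gg\sqrt n$. Their degree requirement is necessary for this family.

*Clustered overlays.* The requirement is not necessary in general. Fix $\beta\in(0,1)$, partition the vertices into cliques of size about $n^\beta$, and superimpose an Erdős–Rényi graph of average degree $n^{\beta/2}$. With high probability, the result has bounded diameter and degrees $(1+o(1))n^\beta$, and it meets the criterion.

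## 2 Model: Anonymous Stochastic Routing

**Dynamics.** Let $G=(V,E)$ be a connected undirected graph with $n$ vertices. Write $\mathcal N(x)$ for the neighborhood of $x$, and $P$ for the transition matrix of the simple random walk. The goal $D$ is uniform on $V$, and $X_0$ is an arbitrary fixed vertex.

Fix $\varepsilon\in[0,1)$ and put $\eta=1-\varepsilon$. Let $B_0,B_1,\dots$ be independent Bernoulli$(\eta)$ variables. At time $t$, the agent chooses a neighbor of $X_t$. She may use $D$, private randomness, and her history, including $B_0,\dots,B_{t-1}$. If $B_t=1$, she moves to the chosen vertex. Otherwise $X_{t+1}$ is a fresh sample from $P(X_t,\cdot)$. Her **delay** is $\mathbb ET$, where $T=\inf\{t\ge1:X_t=D\}$.

**Prediction risk.** The adversary knows $G$ and the strategy $\psi$, and sees the entire trajectory. Let $q^*(\psi)$ be his largest probability of guessing $D$. For $w\ge1$, set
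$$\mathcal Q(w)=\inf\{q^*(\psi):\mathbb ET\le w\},$$
with $\mathcal Q(w)=1$ if no strategy meets the budget.

Erturk and Xu truncate the game at a finite horizon and count non-arrival as a loss. Our results are unchanged for horizons $\gg w^2$. Truncation then adds $o(1/w)$ to the risk, and our lower bounds use only the first $O(w)$ steps.

### 2.1 Notation

The minimum, average and maximum degrees are $d$, $\bar d$ and $\Delta$. Let $\nu(x)=|\mathcal N(x)|/(n\bar d)$, and let $(Y_t)_{t\in\mathbb Z}$ be the stationary simple random walk. If $\Delta\le\kappa d$, reversibility gives, for $k\ge1$,
$$\frac1{\kappa n}\le\nu(x)\le\frac\kappa n,\qquad P^k(x,y)\le\frac1d,\qquad \sum_xP^k(x,y)\le\kappa. \tag{1}$$
We write $f\ll g$ for $f/g\to0$. Limits are taken as $n\to\infty$ along any infinite set of sizes, with $\varepsilon$ fixed. We usually suppress the index $n$.

## 3 Main Results

Call a sequence $(G_n)$ **admissible** if there are constants $\ell,\kappa$ with $\operatorname{diam}(G_n)\le\ell$ and $\Delta\le\kappa d$. Then $n=O(d^\ell)$, so $d\to\infty$.

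**Definition 1 (Localization).** The sequence $(G_n)$ is *localized at the budgets* $w=w_n$ if, for every fixed $k\ge1$,
$$w\,d\,P^k(Y_0,Y_k)\to\infty\quad\text{in probability}.$$

The quantity $1/P^k(Y_0,Y_k)$ is the effective number of places where $k$ random steps can end. The definition involves neither the agent nor the noise level.

**Theorem 1.** *Let $(G_n)$ be admissible and $1\ll w\ll n$.*

*(a) If $(G_n)$ is localized at these budgets, then for every $\varepsilon\in[0,1)$,*
$$1\le\Gamma(w)\le \bar d/d+o(1).$$

*(b) Otherwise, there are $c>0$ and a subsequence, both independent of $\varepsilon$, along which*
$$\liminf\Gamma(w)\ge\frac c{1-\varepsilon}\qquad\text{for every }\varepsilon\in[0,1).$$

*In particular, if $\bar d/d\to1$, then $\Gamma(w)\to1$ at every noise level if and only if $(G_n)$ is localized.*

For fixed budgets, two steps of the walk decide the matter.

**Definition 2 (Weak Overlap).** The sequence $(G_n)$ has *Weak Overlap* if
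$$\lim_{\gamma\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(|\mathcal N(Y_0)\cap\mathcal N(Y_2)|<\gamma d\big)=0 .$$

**Theorem 2.** *Let $(G_n)$ be admissible.*

*(a) If Weak Overlap holds, then for every $\varepsilon\in[0,1)$,*
$$\limsup_{w\to\infty}\ \limsup_{n\to\infty}\ \big(\Gamma(w)-\bar d/d\big)\le0 .$$

*(b) Otherwise, there is $c>0$ such that for every $\varepsilon\in[0,1)$ and $w\ge1$,*
$$\limsup_{n\to\infty}\mathcal Q(w)\ge\frac c{1+(1-\varepsilon)w}.$$

The Neighborhood Overlap property of Erturk and Xu concerns all pairs of vertices, and with a fixed parameter it forces linear maximum degree. Theorem 2 identifies the part of that property which is necessary.

**Corollary 1.** *Let $G_n\sim G(n,p)$ with $np\ge n^\beta$ for a fixed $\beta>0$, and let $1\ll w\ll n$. If $pw\to\infty$, then $\Gamma(w)\to1$ in probability for every $\varepsilon<1$. If $pw=O(1)$, there is $c>0$ such that, for every $\varepsilon<1$, $\Gamma(w)\ge c/(1-\varepsilon)$ with high probability.*

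We now turn to bounded degree. Call a graph **$r$-tree-like** if the ball of radius $r$ around $v$ induces a tree for all but a fraction $2^{-r}$ of the vertices $v$.

**Theorem 3.** *Fix $d\ge3$ and $0<\varepsilon<d/(2d-2)$. Let $G_n$ be connected, $d$-regular and $r_n$-tree-like. If $\operatorname{diam}(G_n)\ll w$ and $\log w\ll r_n$, then*
$$\mathcal Q(w)=\frac{1+o(1)}{2(1-\varepsilon)w}.$$
*In particular, this holds with high probability on a uniformly random $d$-regular graph whenever $\log n\ll w\le n^{o(1)}$.*

The value $d/(2d-2)$ is the noise level at which the agent loses her drift toward a target on the $d$-regular tree.

## 4 Related Work

The closest work is Erturk and Xu (2019). The model, the idea of noise harnessing, and the use of water-filling to flatten the hitting time are theirs. Their only noise-dependent lower bound is for complete graphs, where the effect is of lower order. On other graphs they use the noiseless bound of Tsitsiklis and Xu (2018). That paper introduced the idea of hiding the goal at a random position on a random route, and the counting argument behind our Lemma 3. We know of no earlier result showing that noise changes the leading term of $\mathcal Q(w)$.

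Without the adversary, the dynamics are the biased random walk of Azar et al. (1996). Its hitting and cover times have been studied by Haslegrave et al. (2020), Olesker-Taylor et al. (2024) and Bukh and Dubroff (2026). Those results concern reaching prescribed vertices. Here the agent gains by not prescribing most of the vertices she visits.

Obfuscation in control has been studied under other criteria, for instance by Karabag et al. (2018) and Wang et al. (2026). Fanti et al. (2015) use the symmetry of regular trees to make the posterior of a message's source exactly flat. Our tree strategy has a similar aim for the recipient.

We also borrow three classical tools. These are systematic sampling (Madow, 1949), Doob's transform, and the monotonicity and concavity of random-walk entropy (see Kaimanovich and Vershik, 1983). We prove the forms we need.

## 5 Routing Strategies

Following Erturk and Xu, a **Random-Step** chooses a uniform neighbor, and a **Goal-Attempt** chooses $D$. An attempt at time $t$ is *successful* if $B_t=1$. **Greedy routing** to $y$ always chooses a neighbor closer to $y$, by a fixed rule. If the diameter is at most $\ell$, then $\ell$ consecutive successes suffice, so greedy routing takes expected time at most
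$$H=\ell\eta^{-\ell}.$$

### 5.1 Anchored Water-Filling

Let $(G_n)$ be admissible. The agent will make repeated random excursions from a list of anchor vertices. She needs enough repetitions to create near misses, but few enough to avoid revisits. The first lemma shows that the right number can be chosen from the anchor alone. Both lemmas of this subsection are proved in the Appendix.

**Lemma 1 (Scale).** *Fix $\delta\in(0,1/2)$ and an integer $L_0\ge1$. There are integers $L=L_n\ge L_0$, bounded in $n$, and functions $f:V\to\frac18\mathbb Z\cap[1,\ell+1]$ such that, for $k$ uniform on $\{1,\dots,L\}$ and independent of $Y$,*
$$\mathbb P\big(|\log_dP^k(Y_0,Y_k)+f(Y_0)|>1/4\big)\le17\delta+o(1).$$

The second lemma repairs a strategy that occasionally misses the goal.

**Lemma 2 (Cleanup).** *Suppose a first phase ends after a finite, positive number of steps. Let $O$ be a discrete record that includes its trajectory. Let $F$ be an event of probability $\phi$ outside which the goal has been reached. Suppose the agent knows $O$ and whether $F$ occurred. For every integer $M\ge1$, she can continue so that on $F$ she reaches $D$ within expected time $MH$, and*
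$$q^*\le\sum_o\max_v\mathbb P(O=o,D=v)+\phi/M .$$

Take $\delta,L,f$ from Lemma 1, and an integer $J\ge1/\delta$. For each value $\zeta$ of $f$, let $V_\zeta=f^{-1}(\zeta)$ and
$$R=\min\{\lfloor\delta J\rfloor,\lfloor d^{\zeta-1/2}\rfloor\},\qquad A=\lfloor J/R\rfloor,\qquad N=ARL .$$
These numbers depend on $\zeta$, and $(1-\delta)JL\le N\le JL$.

**Definition 3 (Patrol).** Draw $\zeta$ with probability $\nu(V_\zeta)$, and draw anchors $z_1,\dots,z_A$ independently from $\nu(\cdot\mid V_\zeta)$. For $j=1,\dots,A$, repeat the following $R$ times: route greedily to $z_j$, then make an *excursion* of $L$ Random-Steps.

Write $\mathbf z=(\zeta,z_1,\dots,z_A)$. Let $O$ consist of $\mathbf z$ and the trajectory, and let $\mu$ be its law. The patrol does not depend on the goal.

The *slot* $\sigma=(j,i,k)$ is the $k$th step of the $i$th excursion from $z_j$, and $X_\sigma$ is the vertex reached in that step. For a vertex $v$, define its *load*
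$$\Lambda(v)=R\sum_{j=1}^A\sum_{k=1}^LP^k(z_j,v).$$
For fixed $(v,j,k)$, let $e_i=P(x,v)$, where $x$ is the state just before slot $(j,i,k)$. Define a reservoir by
$$W_0=R\,P^k(z_j,v),\qquad W_i=W_{i-1}-e_i .$$
Slot $(j,i,k)$ is *open for $v$* if $W_{i-1}\ge1/(\eta d)$ and $v$ has occurred in no earlier slot.

**Definition 4 (Anchored Water-Filling Strategy).**

1. Draw $k^*$ uniformly from $\{1,\dots,L\}$, and draw $z\sim P^{k^*}(D,\cdot)$. Put $\zeta=f(z)$. Set $z_{j^*}=z$ for a uniform $j^*\in\{1,\dots,A\}$, and draw the other anchors independently from $\nu(\cdot\mid V_\zeta)$.
2. If $\Lambda(D)>\delta$, discard these choices and run a fresh patrol.
3. Otherwise, run the patrol with these anchors and one change. At each slot $(j^*,i,k^*)$ that is open for $D$, make a Goal-Attempt with probability $e_i/(\eta W_{i-1})$, and a Random-Step otherwise.
4. When the patrol ends, apply Lemma 2, with $F$ the event that no attempt was successful.

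The probability in step 3 is at most one because $e_i\le1/d$. It is zero when the goal is not adjacent.

### 5.2 The Ray Strategy

In the setting of Theorem 3, put
$$a=\eta+\frac\varepsilon d,\qquad b=\frac\varepsilon d,\qquad\theta=\frac ba,\qquad s=a-(d-1)b=2a-1 .$$
Under any strategy, each neighbor is reached with probability between $b$ and $a$. We have $a-b=\eta$. The assumption on $\varepsilon$ says that $s>0$, or equivalently $(d-1)\theta<1$.

Let $\mathbb T$ be the infinite $d$-regular tree, with a fixed ray $\xi_0,\xi_1,\dots$. For $y\in\mathbb T$, let $\xi_{j(y)}$ be the closest vertex of the ray, and let $g(y)$ be the distance to it. The *height* of $y$ is $j(y)-g(y)$. Every vertex has exactly one higher neighbor. The *upward walk* is the noisy walk that always chooses that neighbor.

For an integer $L\ge1$, let $\mathcal A=\{y:1\le j(y)\le L\}$ and
$$Z=\sum_{y\in\mathcal A}\theta^{g(y)}=L\Big(1+\frac{(d-2)\theta}{1-(d-1)\theta}\Big)=\frac{\eta L}s. \tag{2}$$

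**Definition 5 (Ray Strategy).**

1. Draw $\tilde D\in\mathcal A$ with probabilities $\theta^{g(y)}/Z$, independently of $D$.
2. Build a covering map $\Pi:\mathbb T\to G$. Set $\Pi(\tilde D)=D$, and extend outward by independent uniform bijections between the remaining neighbors.
3. Route greedily to $\Pi(\xi_0)$. From then on, lift the trajectory through $\Pi$ to a path in $\mathbb T$ that starts at $\xi_0$.
4. In $\mathbb T$, route greedily to $\tilde D$, and then follow the upward walk forever.

### 5.3 Interpretation

Each strategy plants the goal in a goal-independent reference trajectory, so that the candidate positions have comparable posterior weight. In Anchored Water-Filling, the initial reservoir is proportional to the prior weight of the goal, and the two cancel. In the Ray Strategy, greedy routing to $y$ is exactly the upward walk conditioned to hit $y$. Sampling $\tilde D$ in proportion to its hitting probability therefore gives a flat posterior, including on the side branches created by noise.

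## 6 Discussion

Theorems 1(a) and 2(a) are first-order statements. With asymptotically equal degrees they give a delay overhead of $o(w)$, whereas Erturk and Xu obtain a bounded overhead on their three families. Theorem 2(b) shows that Weak Overlap is necessary for a bounded overhead at all noise levels. We do not claim that it is sufficient.

In case (b) of Theorem 1, we do not determine the exact factor. Lemma 2 with a one-step first phase bounds it above by $2\ell(1-\varepsilon)^{-\ell}+o(1)$. The lower bound is informative when $\varepsilon$ is close to one.

Our main lower bound, Proposition 3, holds at any diameter. The upper bound uses bounded diameter to make returns to the anchor cheap. A criterion for unbounded diameter or widely varying degrees remains open, as does the trade-off on random regular graphs for $\varepsilon\ge d/(2d-2)$.

## 7 Proof Overview

Section 8 computes the joint law of the goal and the trajectory under each strategy, relative to its reference law. Section 9 constructs, for an arbitrary strategy, a short list of visited vertices that is likely to contain the goal. For Theorems 1 and 2, the list consists of vertices with many near misses. For Theorem 3, it consists of vertices whose approach had few distinct states.

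## 8 Proofs of Upper Bounds

### 8.1 Upper Bound in Theorem 1

Call a slot $\sigma$ **good** if it is open for $X_\sigma$ and $\Lambda(X_\sigma)\le\delta$. This property is determined by $O$, and each vertex occupies at most one good slot.

Extend $\mu$ by choosing a uniformly random slot $\sigma=(j,i,k)$. Under $\mu$, the triple $(z_j,k,X_\sigma)$ has the law of $(Y_0,k,Y_k)$ in Lemma 1.

**Proposition 1.** *Under Anchored Water-Filling, $\phi=\mathbb P(F)\le\kappa\,\mu(\sigma\text{ is not good})$, and*
$$q^*\le\frac{\bar d}d\cdot\frac{1+\delta}{(1-\delta)JL}+\frac1n+\frac\phi M,\qquad \mathbb ET\le(L+H)\Big(\frac{J+1}2+\phi J\Big)+\phi MH .$$

*Proof.* Let $\omega(v)=1/(n\nu(v))$, so that $\omega(v)\le\bar d/d\le\kappa$. By reversibility, the choices in step 1 satisfy
$$\mathbb P(D=v,\mathbf z,j^*=j,k^*=k)=\mu(\mathbf z)\,\frac{P^k(v,z_j)}{nAL\,\nu(z_j)}=\mu(\mathbf z)\,\frac{\omega(v)W_0}N. \tag{3}$$

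Condition on these choices, and suppose $\Lambda(v)\le\delta$. The slots $(j,i,k)$ that are open for $v$ form an initial segment in $i$. At such a slot, from state $x$, there are two possibilities.

- A successful attempt has probability $e_i/W_{i-1}$. This is $1/W_{i-1}$ times the patrol's probability of moving to $v$.
- The probability of moving to $y$ without a successful attempt is $(W_i/W_{i-1})P(x,y)$.

All other transitions agree with the patrol. Relative to the patrol, a trajectory with a successful attempt at index $i$ therefore has weight
$$\frac{W_1}{W_0}\cdots\frac{W_{i-1}}{W_{i-2}}\cdot\frac1{W_{i-1}}=\frac1{W_0}.$$
A trajectory with no successful attempt has weight at most one. Combining this with (3) gives
$$\mathbb P(O=o,D=v,\text{ success at }\sigma)=\mu(o)\,\frac{\omega(v)}N\,\mathbf 1\{X_\sigma=v,\ \sigma\text{ good}\}, \tag{4}$$
$$\mathbb P(O=o,D=v,F)\le\mu(o)\Big(\frac{\omega(v)\delta}N+\frac1n\Big). \tag{5}$$
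In (5) we used that the values of $W_0$ sum over $(j,k)$ to $\Lambda(v)$. The term $1/n$ covers the fresh patrol of step 2. Since each vertex has at most one good slot, (4), (5) and Lemma 2 give the risk bound.

Summing (4) gives $1-\phi=\mathbb E_\mu[\omega(X_\sigma);\sigma\text{ good}]$. Since $X_\sigma\sim\nu$ under $\mu$, we have $\mathbb E_\mu\omega(X_\sigma)=1$. The bound on $\phi$ follows.

For the delay, call a greedy approach together with its excursion a *round*. Let $\Xi$ be the round of the successful attempt, or the total number of rounds on $F$. Under $\mu$ and given $\zeta$, the round $m(\sigma)$ containing $\sigma$ is uniform on $\{1,\dots,AR\}$ and independent of $X_\sigma$. By (4),
$$\mathbb E\,\Xi\le\mathbb E_\mu[\omega(X_\sigma)m(\sigma)]+\phi J\le\frac{J+1}2+\phi J .$$
The event $\{\Xi\ge m\}$ is determined before round $m$ begins, and each round has conditional expected length at most $L+H$. Adding the cleanup time proves the delay bound. ∎

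**Proposition 2.** *Under the assumptions of Theorem 1(a), if $J/w$ is bounded away from $0$ and $\infty$, then $\mu(\sigma\text{ is not good})\le18\delta+o(1)$.*

*Proof.* We work under $\mu$. Let $v=X_\sigma$, and let $W$ be the reservoir of $(v,j,k)$. By Lemma 1, the event
$$\mathcal E=\{d^{-\zeta-1/4}\le P^k(z_j,v)\le d^{-\zeta+1/4}\}$$
has probability at least $1-17\delta-o(1)$. On $\mathcal E$,
$$W_0\le d^{-1/4},\qquad dW_0\ge\min\big\{\lfloor\delta J\rfloor\,d\,P^k(z_j,v),\ d^{1/4}/2\big\}. \tag{6}$$
The minimum tends to infinity in probability, by localization and the boundedness of $L$. We check the three requirements for a good slot.

*Load.* The anchor $z_j$ contributes $W_0\sum_{k'\le L}P^{k'}(z_j,v)/P^k(z_j,v)$ to $\Lambda(v)$. Each ratio has mean at most one. Given $\zeta$, any other anchor $z$ is independent of $v$, and the conditional mean of $P^{k'}(z,v)$ is at most $\nu(v)/\nu(V_\zeta)$. There are at most $8\ell+1$ values of $\zeta$. Hence
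$$\mathbb E_\mu[\Lambda(v);\mathcal E]\le Ld^{-1/4}+(8\ell+1)\kappa JL/n=o(1). \tag{7}$$
In particular, $\mu(\mathcal E,\Lambda(v)>\delta)=o(1)$.

*Earlier occurrences.* Given $(\mathbf z,\sigma,v)$, the other excursions are independent simple random walks from their anchors. So $v$ occupies one of their slots with probability at most $\Lambda(v)$. It repeats an earlier slot of its own excursion with probability at most $L/d$. By (7), these events have total probability $o(1)$ on $\mathcal E$.

*Reservoir.* With probability at least $1-\delta$, we have $i-1\le(1-\delta)R$. Given $(\mathbf z,\sigma,v)$, the variables $e_1,\dots,e_{i-1}$ are independent, lie in $[0,1/d]$, and have mean $W_0/R$. For such $i$, the variable $W_{i-1}$ has mean at least $\delta W_0$ and variance at most $W_0/d$. By Chebyshev's inequality, $W_{i-1}\ge\delta W_0/2$ except with conditional probability $4/(\delta^2dW_0)$. By (6), it follows that
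$$\mu\big(\mathcal E,\ W_{i-1}<1/(\eta d)\big)\le\delta+o(1).$$
Adding the error probabilities completes the proof. ∎

*Proof of the upper bound in Theorem 1(a).* Fix $\gamma\in(0,1)$. Take
$$L_0=\lceil H/\delta\rceil,\qquad J=\lfloor2(1-\gamma)w/L\rfloor,\qquad M=\lceil w\rceil .$$
For large $n$, the two propositions give $\phi\le19\kappa\delta$ and
$$\mathbb ET\le\big[(1+\delta)(1+38\kappa\delta)(1-\gamma)+19\kappa\delta H\big]w+O(1).$$
Since $H$ does not depend on $\delta$, this is at most $w$ for small $\delta$ and large $n$. The risk bound then gives
$$\Gamma(w)\le\frac{\bar d}d\cdot\frac{1+\delta}{(1-\delta)(1-\gamma)}+38\kappa\delta+o(1).$$
Let $\delta\to0$, and then $\gamma\to0$. ∎

### 8.2 Upper Bound in Theorem 2

For all $x,y$,
$$\frac{|\mathcal N(x)\cap\mathcal N(y)|}{\kappa^2d}\le dP^2(x,y)\le\frac{|\mathcal N(x)\cap\mathcal N(y)|}d. \tag{8}$$
So Weak Overlap says that $1/(dP^2(Y_0,Y_2))$ is tight as $n\to\infty$. We show that $1/(dP^k(Y_0,Y_k))$ is tight for every $k$. For $k=1$ it is at most $\kappa$. For the induction step, let $k\ge2$ and set
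$$\chi=\frac{P^k(Y_1,Y_{k+1})\,P^2(Y_0,Y_2)}{P^{k+1}(Y_0,Y_{k+1})\,P(Y_1,Y_2)}.$$
Sum over the values $(x,y,z,v)$ of $(Y_0,Y_1,Y_2,Y_{k+1})$. The factor $P(y,z)$ cancels, so
$$\mathbb E\chi\le\sum_{x,v:\,P^{k+1}(x,v)>0}\frac{\nu(x)}{P^{k+1}(x,v)}\sum_yP(x,y)P^k(y,v)\sum_zP^2(x,z)P^{k-1}(z,v)=1 .$$
Thus $\chi$ is tight. Since $dP(Y_1,Y_2)\le1$,
$$\frac1{dP^{k+1}(Y_0,Y_{k+1})}\le\chi\cdot\frac1{dP^k(Y_1,Y_{k+1})}\cdot\frac1{dP^2(Y_0,Y_2)},$$
and a product of tight sequences is tight.

It follows that every subsequence of $(G_n)$ is localized at all budgets tending to infinity. If Theorem 2(a) failed, there would be $\gamma>0$, budgets $w_j\to\infty$ and sizes $n_j\gg w_j$ with $\Gamma(w_j)>\bar d/d+\gamma$ on $G_{n_j}$. This contradicts Theorem 1(a). ∎

### 8.3 Upper Bound in Theorem 3

*Delay.* Under greedy routing, the distance to the target decreases by at least $s$ per step in expectation. Under the Ray Strategy, $j(\tilde D)$ is uniform on $\{1,\dots,L\}$. Also $\mathbb Eg(\tilde D)=O(1)$, because $(d-1)\theta<1$. Hence
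$$\mathbb ET\le\big(\operatorname{diam}(G)+L/2+O(1)\big)/s .$$
We can therefore meet the budget with $L=(2-o(1))sw$. By (2), $Z=(2-o(1))\eta w$.

*Posterior.* Let $\mu$ now denote the law of the upward walk from $\xi_0$. Consider a path of $t$ steps from $\xi_0$ that ends at its first visit to $y$. Write $j=j(y)$ and $g=g(y)$. Its probabilities under greedy routing to $y$ and under $\mu$ are, respectively,
$$a^{(t+j+g)/2}\,b^{(t-j-g)/2}\qquad\text{and}\qquad a^{(t+j-g)/2}\,b^{(t-j+g)/2}.$$
Their ratio is $\theta^{-g}$. Greedy routing reaches $y$ almost surely, and afterwards the two processes have the same transitions.

So, given $\tilde D=y$, the lifted path has density $\theta^{-g(y)}\mathbf 1\{y\text{ is visited}\}$ with respect to $\mu$. Let $\mathcal R$ be the set of visited vertices of $\mathcal A$. The joint density of $\tilde D=y$ and the lifted path is then $\mathbf 1\{y\in\mathcal R\}/Z$.

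Since $D$ is uniform, the restriction of $\Pi$ to any finite subtree is uniform among locally injective homomorphisms, whatever the value of $\tilde D$. Thus $\Pi$ and the initial trip to $\Pi(\xi_0)$ are independent of $\tilde D$ and the lifted path. Revealing $\Pi$ can only help the adversary, so
$$q^*\le\frac1Z\,\mathbb E_{\mu,\Pi}\max_v|\mathcal R\cap\Pi^{-1}(v)|\le\frac1Z\Big(1+\mathbb E_\mu|\mathcal R|^2\cdot\sup_{y\ne y'}\mathbb P\big(\Pi(y)=\Pi(y')\big)\Big). \tag{9}$$

*Collisions.* The image of the path from $y$ to $y'$ is a non-backtracking random walk from a uniform vertex $v$. Suppose the ball of radius $r$ around $v$ is a tree. If the walk has at most $r$ steps, it cannot end at $v$. If it has more, then at most one of the $(d-1)^r$ choices for its last $r$ steps ends at $v$. The supremum in (9) is therefore at most $2^{1-r}$.

Under $\mu$, the height is a $\pm1$ random walk with drift $s$, and all vertices of $\mathcal A$ have height at most $L$. By Hoeffding's inequality, the last time at height at most $L$ has second moment $O(L^2)$. So $\mathbb E_\mu|\mathcal R|^2=O(w^2)$. Since $\log w\ll r$, (9) gives
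$$q^*\le\frac{1+o(1)}Z=\frac{1+o(1)}{2\eta w}.\qquad∎$$

## 9 Proofs of Lower Bounds

Fix a strategy with delay at most $w$ and risk $q=q^*(\psi)$.

**Lemma 3.** *If $S\subseteq V$ is determined by the trajectory, then for every $M>0$,*
$$\mathbb P(D\in S)\le Mq+\mathbb P(|S|>M).$$
*Consequently, $\mathbb P(D\in S)\le2\sqrt{q\,\mathbb E|S|}$ and $q\ge1/(2w)$.*

*Proof.* Guessing a uniform element of $S$ succeeds with probability at least $\mathbb P(D\in S,|S|\le M)/M$. This gives the first claim. The second follows from Markov's inequality by optimizing over $M$. Taking $S=\{X_1,\dots,X_t\}$ gives $\mathbb P(T\le t)\le qt$. Hence $w\ge\sum_{t\ge0}(1-qt)^+\ge1/(2q)$. ∎

In particular $\Gamma(w)\ge1$, which completes the proof of Theorem 1(a).

### 9.1 Lower Bounds in Theorems 1 and 2

**Proposition 3.** *Let $G$ be connected with $\Delta\le\kappa d$, and let $w\ge1$. Suppose that for some $k\ge1$ and $C,\alpha>0$,*
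$$\mathbb P\big(wdP^k(Y_0,Y_k)\le C\big)\ge2\alpha .$$
*Then there is $c=c(k,C,\alpha,\kappa)\in(0,1]$ such that, for every $\varepsilon\in[0,1)$,*
$$\mathcal Q(w)\ge\frac c{1+(\eta+1/d)w}.$$

Call a pair $(x,y)$ *diffuse* if $P^k(x,y)\le C/(wd)$. Let $\mathcal U$ be the set of $x$ from which $k$ random steps produce a diffuse pair with probability at least $\alpha$. The hypothesis gives $\nu(\mathcal U)\ge\alpha$.

For a simple random walk $(Y'_t)_{t\ge0}$, define *trials* as follows. The first trial starts at the first visit to $\mathcal U$. A trial that starts at time $t$ ends at time $t+k$, and succeeds if $(Y'_t,Y'_{t+k})$ is diffuse. After a failure, the next trial starts at the first visit to $\mathcal U$ at or after time $t+k$. Let $\tau^*$ be the end of the first successful trial. It is a stopping time.

**Lemma 4.** *Put $C'=\kappa^2C/\alpha$. For every starting vertex, every $t\ge0$ and every $x\in V$,*
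$$\mathbb E\,\#\{u<\tau^*:Y'_u\in\mathcal U\}\le k/\alpha,\qquad\mathbb P\big(\tau^*\le t,\ Y'_t\in\mathcal N(x)\big)\le C'/w .$$

*Proof.* Each trial succeeds with conditional probability at least $\alpha$, so the expected number of trials is at most $1/\alpha$. Each trial accounts for at most $k$ visits to $\mathcal U$. This proves the first bound.

Suppose a trial starts at $z$ at time $u\le t-k$. The conditional probability that it succeeds and that $Y'_t=v$ is
$$\sum_{y:\,(z,y)\text{ diffuse}}P^k(z,y)P^{t-u-k}(y,v)\le\frac{\kappa C}{wd},$$
by (1). Sum over the trials, and over the at most $\kappa d$ vertices $v\in\mathcal N(x)$. ∎

The uniformity in the starting vertex matters, because the agent influences where each run of noise begins.

*Proof of Proposition 3.* Put $\lambda=\eta+1/d$, $\gamma=\alpha/(4\kappa)$ and $\tau=\lceil w/\gamma\rceil$. Let
$$m_t=\#\{0\le u<t:X_u\in\mathcal N(X_t)\},\qquad S=\{X_t:1\le t\le\tau,\ X_t\in\mathcal U,\ m_t>\gamma/\lambda\}.$$

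*The list often contains the goal.* By (1), $\mathbb P(D\in\mathcal U)\ge4\gamma$. By Markov's inequality, $\mathbb P(T>\tau)\le\gamma$. At each visit to $\mathcal N(D)$, the next state is $D$ with conditional probability at most $\lambda$. A union bound over the first $\lfloor\gamma/\lambda\rfloor$ such visits gives $\mathbb P(m_T\le\gamma/\lambda)\le\gamma$. Hence
$$\mathbb P(D\in S)\ge2\gamma. \tag{10}$$

*The list is short.* Divide time into *runs*, with a run starting at $t_0$ whenever $t_0=0$ or $B_{t_0-1}=1$. Condition on $D$, the agent's randomness, and the history up to $t_0$. The states of the run are then an initial segment of a simple random walk from $X_{t_0}$. The number of steps in the segment is independent of that walk, and is at least $j$ with probability $\varepsilon^j$.

Call a time $t$ in this run *late* if $t-t_0\ge\tau^*$ for that walk. The expected number of runs that start by time $\tau$ is $1+\eta\tau$. By Lemma 4,
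$$\mathbb E\,\#\{t\le\tau:X_t\in\mathcal U,\ t\text{ not late}\}\le(1+\eta\tau)k/\alpha. \tag{11}$$

Now fix $u<\tau$. We count the late times $t\in(u,\tau]$ with $X_t\in\mathcal U\cap\mathcal N(X_u)$.

First consider times in the same run as $u$. The remainder of that run is an initial segment of a simple random walk from $X_u$. Apply both parts of Lemma 4 afresh to this walk. Its expected number of visits to $\mathcal U\cap\mathcal N(X_u)$ within $\tau$ steps is at most $k/\alpha+\tau C'/w$.

For times in later runs, condition on the history at the start $t_0>u$ of the run. This fixes $X_u$. By Lemma 4, each $t$ contributes at most
$$\sum_{t_0=u+1}^t\eta\,\varepsilon^{t-t_0}\,\frac{C'}w\le\frac{C'}w .$$
Summing both contributions over $u$ gives
$$\mathbb E\sum_{t\le\tau}m_t\,\mathbf 1\{X_t\in\mathcal U,\ t\text{ late}\}\le\tau\Big(\frac k\alpha+\frac{2\tau C'}w\Big). \tag{12}$$

Every late time that contributes to $S$ adds more than $\gamma/\lambda$ to the sum in (12). Since $\tau\le2w/\gamma$, (11) and (12) give
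$$\mathbb E|S|\le C''(1+\lambda w),$$
where $C''$ depends only on $k,C,\alpha,\kappa$. By (10) and Lemma 3, $q\ge\gamma^2/\mathbb E|S|$. ∎

*Proof of Theorem 1(b).* If localization fails, the hypothesis of Proposition 3 holds along a subsequence, with fixed $k,C,\alpha$. Since $w\to\infty$ and $d\to\infty$, we get $\liminf\Gamma(w)\ge2c/\eta$ along it. ∎

*Proof of Theorem 2(b).* If Weak Overlap fails, there is $\alpha>0$ such that the $\limsup$ in Definition 2 exceeds $2\alpha$ for every $\gamma>0$. Take $\gamma=1/w$. By (8), Proposition 3 applies with $k=2$ and $C=1$ for infinitely many $n$. Its constant does not depend on $w$ or $\varepsilon$, and $1/d\to0$. ∎

### 9.2 Lower Bound in Theorem 3

An agent with no destination can discover new vertices at a rate greater than $\eta$. The next lemma shows that she cannot do so while approaching a prescribed vertex.

Fix $\delta>0$ and put $m=r-1$. Since $G$ is not a tree, $r<\operatorname{diam}(G)$, and so $\log w\ll m\ll w$. Call a time $u\ge m$ **slow** if
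$$|\{X_{u-m},\dots,X_u\}|\le(\eta+2\delta)m .$$

**Lemma 5.** *There is $c=c(d,\varepsilon,\delta)>0$ with the following property for large $n$. If the ball of radius $r$ around $v$ is a tree, then for every strategy and every $t\ge1$,*
$$\mathbb P(T=t+m,\ T\text{ is not slow}\mid D=v)\le e^{-cm}.$$

*Proof.* Root the ball at $v$. For $x,y$ in the ball, let $h(x,y)$ be the distance from $y$ to the path joining $x$ and $v$. Condition on the history at time $t$. We may assume that $X_t$ is within distance $m$ of $v$. Let $\mathcal R_i=\{X_t,\dots,X_{t+i}\}$ and
$$M_i=\sum_{y\in\mathcal R_i}\big(1-\theta^{h(X_{t+i},y)}\big)-\eta i .$$
Stop this process when the walk reaches $v$ or reaches distance $m+1$ from $v$. We have $M_0=0$, and we claim that $M$ is a supermartingale.

Let $x\ne v$ be the current state. A newly visited vertex has $h=0$, so it contributes nothing. The terms already present are of three kinds.

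- If $y$ is outside the subtree rooted at $x$, its term does not change.
- If $y=x$, its term increases by $1-\theta$ when the walk moves to the parent of $x$, and is otherwise unchanged. The expected increase is at most $a(1-\theta)=\eta$.
- If $y$ is a proper descendant of $x$, then $h=h(x,y)$ increases by one on a move to the parent, which has probability at most $a$. It decreases by one on the move toward $y$, which has probability at least $b$. Other moves leave it unchanged. The expected increase of the term is at most
$$\theta^h\big[a(1-\theta)-b(1/\theta-1)\big]=0 .$$

This proves the claim. The increments of $M$ are bounded by a constant depending only on $d$ and $\varepsilon$, because $\sum_h((d-1)\theta)^h<\infty$.

On $\{T=t+m\}$, the process is not stopped before step $m$, and
$$|\mathcal R_m|=M_m+\eta m+\sum_{y\in\mathcal R_m}\theta^{\operatorname{dist}(y,v)}\le M_m+\eta m+O(1).$$
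If $T$ is not slow and $n$ is large, this forces $M_m\ge\delta m$. The Azuma–Hoeffding inequality completes the proof. ∎

*Proof of the lower bound in Theorem 3.* Let
$$S_t=\{X_0,\dots,X_m\}\cup\{X_u:u\le t,\ u\text{ slow}\}.$$
Take the last slow time $u\le t$ and its window $[u-m,u]$. Then take the last slow time before $u-m$, and continue in this way. These windows are disjoint and cover all slow times up to $t$. There are at most $(t+1)/(m+1)$ of them, so
$$|S_t|\le(\eta+2\delta)(t+1)+m+1 .$$

Fix a constant $K$. By Lemma 5 and a union bound, uniformly over $t\le Kw$,
$$\mathbb P(T\le t,\ D\notin S_t)\le2^{-r}+Kwe^{-cm}=o(1).$$
Lemma 3 then gives
$$\mathbb P(T\le t)\le q\big((\eta+2\delta)t+o(w)\big)+o(1).$$

Suppose that, for some $K>2$, there are strategies along a subsequence with delay at most $w$ and $q\le1/(K(\eta+2\delta)w)$. Then
$$\mathbb ET\ge\sum_{0\le t\le Kw}\Big(1-\frac t{Kw}-o(1)\Big)=\Big(\frac K2-o(1)\Big)w>w,$$
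a contradiction. Hence $\liminf\Gamma(w)\ge1/(\eta+2\delta)$. Let $\delta\to0$. ∎

The hypotheses of Theorem 3 are verified for random regular graphs in Appendix A.3.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $p_k(x,y)=P^k(x,y)/\nu(y)$. For $t<u$, define
$$\iota(t,u)=\log p_{u-t}(Y_t,Y_u),\qquad I_k=\mathbb E\,\iota(0,k).$$
The number $I_k$ is a mutual information, so it is nonnegative. By (1) and $n=O(d^\ell)$, we have $I_1\le\log(\kappa n/d)\le\ell\log d$ for large $n$.

Suppose $[t,u]\subseteq[t',u']$, and let $\chi=\iota(t',u')-\iota(t,u)$. The law of $(Y_{t'},Y_t,Y_u,Y_{u'})$ is
$$\nu(x')P^{t-t'}(x',x)\,p_{u-t}(x,y)\,\nu(y)P^{u'-u}(y,y').$$
Cancelling $p_{u-t}$ and summing over $x$ and $y$ gives
$$\mathbb Ee^\chi\le\sum_{x',y'}\nu(x')\nu(y')p_{u'-t'}(x',y')=1 .$$
Thus $\mathbb E\chi\le0$ and $\mathbb E\chi^+\le1$. So $I_k$ is nonincreasing, and
$$\mathbb E|\chi|\le2+I_{u-t}-I_{u'-t'}. \tag{13}$$

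Consider the values $L=L_0\lceil2/\delta\rceil^j$ for $1\le j\le\lceil\ell/\delta\rceil$. The intervals $[\lceil\delta L\rceil,2L]$ have disjoint interiors. Hence one of these values satisfies
$$I_{\lceil\delta L\rceil}-I_{2L}\le\delta\log d .$$
For $\delta L\le k\le L$, compare both $\iota(0,k)$ and $\iota(-L,0)$ with $\iota(-L,L)$. By (13),
$$\mathbb E|\iota(0,k)-\iota(-L,0)|\le4+2\delta\log d .$$
A uniform $k$ is smaller than $\delta L$ with probability at most $\delta$. So, by Markov's inequality,
$$\mathbb P\Big(|\iota(0,k)-\iota(-L,0)|>\tfrac18\log d\Big)\le17\delta+o(1).$$

Given $Y_0=z$, the past of the walk is independent of its future. We may therefore replace $\iota(-L,0)$ by a constant $\iota_z$ without increasing this probability. Let $f(z)$ be a nearest multiple of $1/8$ to $(\log n-\iota_z)/\log d$. Since $\log(n\nu(Y_k))=O(1)$, outside the exceptional event we have
$$|\log_dP^k(Y_0,Y_k)+f(Y_0)|\le\tfrac18+\tfrac1{16}+o(1)<\tfrac14 .$$

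Finally, $-\log_dP^k(Y_0,Y_k)$ lies in $[1,\ell+1]$ except with probability at most $nd^{-\ell-1}=o(1)$. When it lies there, projecting $f$ onto that interval does not increase the error. ∎

### A.2 Proof of Lemma 2

Given $O=o$, partition $[0,1)$ into half-open intervals $I_v$ of lengths $\mathbb P(D=v\mid O=o,F)$. If $\mathbb P(O=o,F)=0$, use any such partition. Say that $v$ *owns* the points of $I_v$.

On $F$, the agent draws $U$ uniformly from $I_D$. Otherwise she draws it uniformly from $[0,1)$. Let $U'=U\bmod 1/M$. She routes greedily to the owners of
$$U',\quad U'+1/M,\quad\dots,\quad U'+(M-1)/M,$$
in this order, and then makes Random-Steps forever. On $F$, the goal is one of these owners, which gives the time bound.

The continuation depends only on $(O,U')$ and fresh randomness. It therefore suffices to bound the risk against an adversary who sees $(O,U')$. Given $O=o$ and $F$, the variable $U$ is uniform on $[0,1)$, and $D$ is its owner. The interval $I_v$ contains at most $M|I_v|+1$ of the listed points.

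So, with respect to the uniform law of $U'$, the joint density of $(O=o,D=v,U')$ is at most
$$\mathbb P(O=o,D=v,F^c)+\mathbb P(O=o,F)\Big(|I_v|+\frac1M\Big)=\mathbb P(O=o,D=v)+\frac{\mathbb P(O=o,F)}M .$$
Maximize over $v$ and sum over $o$. ∎

### A.3 Random Graphs

*Proof of Corollary 1.* With high probability, all degrees are $(1+o(1))np$, by Chernoff's bound. Also, with high probability, every eigenvalue of $P$ other than the top one has modulus at most $\lambda=O(\sqrt{\log n/(np)})$ (Chung and Radcliffe, 2011). Consider any sequence of graphs with these two properties.

The spectral decomposition gives $|P^k(x,y)-\nu(y)|\le\sqrt{\Delta/d}\,\lambda^k$. For a fixed integer $k>2/\beta$, it follows that $P^k(x,y)=(1+o(1))/n$ uniformly. The sequence is thus admissible, with diameter at most $k$ and $\bar d/d\to1$.

If $pw=O(1)$, then $wdP^k(Y_0,Y_k)$ is bounded, and Proposition 3 applies for all large $n$. If $pw\to\infty$, then for all $k'$ and $C$,
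$$\mathbb P\big(wdP^{k'}(Y_0,Y_{k'})\le C\big)\le\frac{Cn}{wd}\to0,$$
and Theorem 1(a) applies. ∎

*Random regular graphs in Theorem 3.* For fixed $d\ge3$, a random $d$-regular graph has diameter $O(\log n)$ with high probability (Bollobás and Fernandez de la Vega, 1982). Let $r=\lfloor\frac15\log_{d-1}n\rfloor$.

In the configuration model, exposing the subgraph induced by a ball of radius $r$ takes $O((d-1)^r)$ pairings. So the ball contains a cycle with probability $O((d-1)^{2r}/n)=O(n^{-3/5})$. The configuration is simple with probability bounded away from zero (see Wormald, 1999), so the same bound holds for the uniform regular graph.

Since $2^{-r}\ge n^{-1/5}$, Markov's inequality shows that the graph is $r$-tree-like with high probability. The conditions $\operatorname{diam}(G)\ll w$ and $\log w\ll r$ then hold whenever $\log n\ll w\le n^{o(1)}$. ∎
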